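# The Exact Byzantine Threshold for Distributed Feedback-Based Optimization of Static Linear Networks

Claude

*Autonomous unpublished manuscript*

Abstract—**We study actuators with private strongly convex costs that must keep the outputs of a known static linear map within limits, despite an unknown constant disturbance. Each actuator reads only some of the sensors. Up to τ actuators are Byzantine: they send arbitrary messages and apply arbitrary bounded inputs. Whenever some constant honest input withstands the whole attack with a margin, we require violations to vanish and the honest cost to be asymptotically no larger than that of the best safe constant input. For synchronous networks with exact, trustworthy sensors, in which every actuator affects every output, we prove that this is possible if and only if 2τ < κ. Here κ is a minimum cut that combines communication links with ranks of blocks of the physical map. No redundancy among the costs is needed. The construction relays measurements through the plant as well as over the links, with overhead polynomial in the network size for fixed τ. A gradient version has logarithmic regret and logarithmic total squared violation, and converges to the exact optimizer if the attack settles. For time-averaged guarantees, we extend the characterization to faulty sensors, indirect measurements and sparse maps.**

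Index Terms—**Distributed control, Optimization, Fault tolerant systems**

## I. Introduction and Problem Formulation

This paper determines how many actuators of a networked physical system an adversary can take over before the others lose the ability to operate it optimally. We use the architecture of Chang, Colombino, Cortés and Dall'Anese [1]. Each actuator $i\in\mathcal V=\{1,\dots,n\}$ applies an input $x_i\in\mathcal X_i\subset\mathbb R^{N_i}$ at a private cost $f_i(x_i)$. The network responds with

$$y=Ax+w\in\mathbb R^m, \tag{1}$$

where $w$ is constant and unknown, and the outputs must satisfy $y\le b$. Sensor $k$ measures $y_k$ and is read only by the actuators in a set $\mathcal A^{(k)}$. The actuators exchange messages over a graph $\mathcal G$, which we allow to be directed and disconnected.

In [1], all actuators cooperate, and measuring $y$ is a way to do without $w$. The measurement has a second use. An actuator can lie about its input, but $y$ reflects the input that it really applied. Two difficulties remain. Most actuators learn of a reading only through others, who may falsify it. Moreover, a hostile actuator need never let its input settle.

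To state the goal, let an unknown set $\mathcal B$ of at most $\tau$ actuators be *Byzantine*. Its members send arbitrary messages and apply arbitrary bounded input sequences. The honest actuators $\mathcal H=\mathcal V\setminus\mathcal B$ then face

$$y(t)-b=A_{\mathcal H}x_{\mathcal H}(t)+d(t),\qquad d(t):=w-b+A_{\mathcal B}x_{\mathcal B}(t), \tag{2}$$

where $A_J$ collects the columns of the actuators in $J$. For $d\in\mathbb R^m$, consider

$$f^\star(d):=\min_{x\in\mathcal X_{\mathcal H}}\Big\{f_{\mathcal H}(x):=\sum_{i\in\mathcal H}f_i(x_i)\ \Big|\ A_{\mathcal H}x+d\le0\Big\}, \tag{3}$$

with $\mathcal X_{\mathcal H}=\prod_{i\in\mathcal H}\mathcal X_i$ and minimizer $x^\star(d)$. We call $d$ *regular* if (3) is strictly feasible.

The *envelope* of an attack is the vector $\bar d$ with entries $\bar d_k=\sup_t d_k(t)$. Thus $f^\star(\bar d)$ is the cost of the cheapest constant input that withstands the whole attack. Computing it requires the honest costs, the disturbance, the identity of the attackers and their future inputs. We say that an algorithm *tolerates $\tau$ faults* if, for all problem data and all attacks with a regular envelope,

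$$\limsup_{t\to\infty}y(t)\le b,\qquad \limsup_{t\to\infty}f_{\mathcal H}(x_{\mathcal H}(t))\le f^\star(\bar d). \tag{4}$$

There is no error term in (4). If the faulty inputs are constant, then (4) forces $x_{\mathcal H}(t)$ to converge to the exact optimizer, whatever messages the attackers send.

Our main result assumes synchronous operation, exact and trustworthy sensors, strongly convex costs, and a known matrix $A$ through which every actuator affects every output. It states that $\tau$ faults can be tolerated if and only if $2\tau<\kappa$. For scalar inputs,

$$\kappa=\min_R\Big(|\partial R|+\operatorname{rank}A_{S(R),\,\mathcal V\setminus R}-\operatorname{rank}A_{S(R),\,\partial R}\Big). \tag{5}$$

Here $S(R)$ is the set of sensors read by some member of $R$, and $\partial R$ is the set of actuators outside $R$ with a link into $R$. The minimum is over nonempty $R$ that miss at least one sensor. The first term is the usual vertex cut. The rank difference counts the further actuators that an adversary needs in order to cancel signals sent to $R$ through the plant. Consequently, some networks with no links at all tolerate faults, even though each actuator reads only a few sensors.

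Robustness results for feedback-based optimization mostly concern plant dynamics and model errors [2], [3]; attacks on a centralized controller are studied in [4]. In Byzantine optimization of a common decision variable, exact minimization is impossible in general [5], [6] and requires redundancy among the costs [7]. The closest results on coupled constraints are the resilient resource allocation methods [8], [9], which filter messages and reach a neighborhood of an optimum. Section III-E shows that without measurements of the plant's response, one fault rules out (4) even on a complete graph.

Several ingredients below are classical. The factor two, and the comparison of two fault hypotheses, come from reliable communication [10], [11] and secure estimation [12]. Signaling through a plant goes back at least to [13], and ranks appear as cut capacities in [14]. Our converse uses a covert attack in the spirit of [15]. The new results are the exact threshold for the combined cyber and physical layers, a relay that attains it, and a rule that achieves (4) without identifying the faulty actuators.

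## II. Preliminaries

Vector inequalities, maxima and positive parts $v_+$ are taken entrywise. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$. The matrix $A_{S,J}$ has the rows in $S$ and the columns of the actuators in $J$. A matrix with no columns has range $\{0\}$. To *reduce* a real number is to replace it by its representative modulo one in $[-\frac12,\frac12)$.

**Lemma II.1.** *Let $\mathfrak F$ be a finite family of sets with $\mathcal B\in\mathfrak F$. For each union $F$ of two members, let $v(F)\in\mathbb R$. If $|v(F)-v|\le e$ whenever $F\supseteq\mathcal B$, then*

$$\hat v:=\min_{F_1\in\mathfrak F}\ \max_{F_2\in\mathfrak F}\ v(F_1\cup F_2) \tag{6}$$

*satisfies $|\hat v-v|\le e$.*

*Proof:* The choice $F_1=\mathcal B$ gives $\hat v\le v+e$. For every $F_1$, the choice $F_2=\mathcal B$ shows that the inner maximum is at least $v-e$. ∎

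**Lemma II.2.** *Let $g:\mathbb R^m_+\to\mathbb R^m$ be continuous, with $g(\lambda)<0$ whenever $\|\lambda\|\ge M>0$. Then the solutions of*

$$\lambda\ge0,\qquad g(\lambda)\le0,\qquad\lambda^\top g(\lambda)=0 \tag{7}$$

*form a nonempty compact set.*

*Proof:* By Brouwer's theorem, $\lambda\mapsto\Pi_{[0,M]^m}(\lambda+g(\lambda))$ has a fixed point. No entry of it equals $M$, since otherwise $g(\lambda)<0$ and that entry would decrease. Hence it solves (7). The solution set is closed, and all solutions have norm below $M$. ∎

We also use two standard facts. If $f$ is $r$-strongly convex and $\mathcal X$ is compact and convex, then $\operatorname{argmin}_{x\in\mathcal X}(f(x)+u^\top x)$ is $1/r$-Lipschitz in $u$. If $V_{l+1}\le(1-a_l)V_l+a_l\beta_l$ for large $l$, with $a_l\in(0,1]$ and $\sum_la_l=\infty$, then $\limsup V_l\le\limsup\beta_l$.

## III. Resilient Optimization with Feedback

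The following assumptions are in force unless a statement modifies them.

**Assumption 1. (Local data).** *Each $f_i$ is continuously differentiable and $r$-strongly convex. Each $\mathcal X_i$ is nonempty, compact and convex. For all $\xi\in\mathcal X_i$ and $\epsilon\in(0,1]$, the part of $\mathcal X_i$ within distance $\epsilon$ of $\xi$ contains a ball of radius $\rho\epsilon$. The constants $r>0$ and $\rho\in(0,\frac12]$ are public. Only actuator $i$ knows $f_i$ and $\mathcal X_i$.*

Compact convex sets with nonempty interior meet the ball condition for some $\rho$. Balls of radius at least one meet it for every admissible $\rho$. Since actuation limits are private, no bound on the faulty inputs is known in advance.

**Assumption 2. (Sensing and communication).** *Time is divided into synchronous slots. In each slot, an honest actuator chooses an input in $\mathcal X_i$ and a message for each outgoing link, using the public data, its own data, and its past readings and messages. It then reads its sensors exactly and receives its messages, knowing the link on which each arrived. The data $A$, $b$, $\mathcal G$, $\{\mathcal A^{(k)}\}$ and $\tau$ are public. The adversary knows everything, including any random bits.*

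**Assumption 3. (Full map).** *$A_{k,i}\ne0$ for every sensor $k$ and actuator $i$.*

We remove Assumption 3, and allow faulty sensors, in Section III-E.

**Definition III.1. (Isolation).** A set $F\subseteq\mathcal V$ *isolates* a nonempty set $R\subseteq\mathcal V\setminus F$ if every actuator $j\notin R\cup F$ has no link into $R$ and satisfies

$$\operatorname{range}A_{S(R),j}\subseteq\operatorname{range}A_{S(R),F}. \tag{8}$$

The number $\kappa$ is the least size of a set that isolates some $R$ with $S(R)\ne\{1,\dots,m\}$. If there is no such set, $\kappa=\infty$.

Equivalently, $F$ must contain $\partial R$, and the columns of $A_{S(R),F}$ must span the range of $A_{S(R),\mathcal V\setminus R}$. For scalar inputs, completing the columns of $\partial R$ to a spanning set gives (5).

**Theorem III.2. (Exact threshold).** *Under Assumptions 1–3, an algorithm that tolerates $\tau$ faults exists if and only if $2\tau<\kappa$.*

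Sufficiency is proved in Theorem III.5 and necessity in Theorem III.9.

### A. Relaying a measurement through both layers

We begin with the case where a set $F$ containing all the faults is given. A signal sent through the plant can be separated from the jamming of $F$ by combining several sensors. These sensors may have different readers, each of which sees jamming of unknown size and may have to forward it through the plant again. We keep the forwarded signals small by adding modulo one, a device familiar from compute-and-forward [16].

**Lemma III.3. (Relay).** *For each $F\subseteq\mathcal V$ and $i\notin F$, there is a set $R(i,F)\ni i$, isolated by $F$, with the following property. For every $j\in R(i,F)$ and $\sigma>0$, there is a protocol of $2n$ slots for sending any $v\in[-\frac12,\frac12)$ from $j$ to $i$ such that:*

*(a) under every attack, each honest input stays within $\sigma$ of a constant baseline of its owner's choice;*

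*(b) if $\mathcal B\subseteq F$, then $i$ receives $v$ exactly.*

*Proof:* Set $j_0=i$ and $R_l=\{j_0,\dots,j_{l-1}\}$. As long as $F$ does not isolate $R_l$, choose $j_l\notin R_l\cup F$ that violates Definition III.1. The process ends with an isolated set $R(i,F)=\{j_0,\dots,j_{\bar l}\}$, where $\bar l<n$.

For each $l\ge1$, either $j_l$ has a link into $R_l$ or (8) fails for $j_l$ and $R_l$. In the latter case there are a unit vector $u_l$ and a vector $\eta_l$ with

$$\eta_l^\top A_{S(R_l),F}=0,\qquad\eta_l^\top A_{S(R_l),j_l}u_l=1. \tag{9}$$

We then assign each sensor in $S(R_l)$ to one of its readers in $R_l$. All these choices depend only on public data.

Each member of $R(i,F)$ keeps a register and reduces it after every update. Initially the register of $j$ is $v$ and the others are zero. Honest inputs remain at their baselines except as stated next. For $l=\bar l,\dots,1$, let $v_l$ be the current register of $j_l$, and use two slots as follows.

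- If $j_l$ has a link into $R_l$, it sends $v_l$ over a fixed such link. The recipient adds it to its register. A missing or malformed message counts as zero.
- Otherwise, $j_l$ adds $\sigma v_lu_l$ to its input in the second slot only. Let $\Delta y$ be the change of $y$ between the two slots. The reader assigned to sensor $k$ adds $\eta_{l,k}\Delta y_k/\sigma$ to its register.

The final register of $i$ is the received value. Claim (a) holds because honest registers are always reduced.

Suppose that $\mathcal B\subseteq F$. Then all members of $R(i,F)$ are honest. In a step of the second kind,

$$\Delta y=\sigma v_lA_{j_l}u_l+A_{\mathcal B}\Delta x_{\mathcal B},$$

so by (9) the amounts added sum to $v_l$. The same is true in a step of the first kind. By induction, after step $l$ the registers in $R_l$ sum to $v$ modulo one. Since $R_1=\{i\}$, (b) follows. ∎

Now group the slots into *frames* $s=1,2,\dots$ of length $T=2mn^2(n+1)^{2\tau}$. In frame $s$, each honest actuator has a *set-point* $\xi_i^s\in\mathcal X_i$, and $\xi^s$ stacks these set-points. Let

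$$p^s:=\max_{t\in\text{frame }s}(y(t)-b),\qquad d^s:=\max_{t\in\text{frame }s}d(t),\qquad\epsilon_s:=\frac{2^{-s}}{\max\{1,\sqrt n\|A\|\}}.$$

We transmit the *peak* $p^s$, rather than a sample, so that no violation goes unnoticed.

**Proposition III.4. (Delivery of the peaks).** *If $2\tau<\kappa$, there is a protocol under which every honest actuator knows $p^s$ exactly at the end of frame $s+1$. During frame $s$, its input lies in $\mathcal X_i$ and within $\epsilon_s$ of $\xi_i^s$. Consequently,*

$$p^s=A_{\mathcal H}\xi^s+d^s+e^s,\qquad\|e^s\|_\infty\le2^{-s}. \tag{10}$$

*Proof:* In frame $s$, take $\sigma=\rho\epsilon_s$. As the baseline of $i$, take the center of the ball that Assumption 1 provides for $\xi_i^s$ and $\epsilon_s$. Lemma III.3(a) gives the claim on the inputs, and (10) follows from (2).

Let $|F|\le2\tau$ and $i\notin F$. Since $|F|<\kappa$, the set $R(i,F)$ contains a reader of every sensor $k$. During frame $s+1$, one such reader sends

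$$v=\tfrac1{2\pi}\arctan p_k^s\in(-\tfrac14,\tfrac14)$$

to $i$ by Lemma III.3. There are at most $mn(n+1)^{2\tau}$ triples $(k,i,F)$, so these relays fit into one frame when run in succession.

Fix $k$ and an honest $i$, and let $v(F)$ be the value it receives. Then $v(F)=v$ whenever $F\supseteq\mathcal B$. Actuator $i$ applies (6), with $\mathfrak F$ the subsets of $\mathcal V\setminus\{i\}$ of size at most $\tau$. By Lemma II.1 it recovers $v$, and hence $p_k^s$. ∎

### B. Distributed algorithm design

The peaks do not reveal $d^s$, because nobody knows the honest contribution $A_{\mathcal H}\xi^s$. In particular, the actuators cannot simply record the envelope and solve (3). We give two rules for choosing the set-points.

*Envelope rule.* Let $L=\|A\|^2/r$, and define the response to a price $\lambda\ge0$ by

$$\phi_i(\lambda):=\operatorname*{argmin}_{x_i\in\mathcal X_i}\ \big(f_i(x_i)+\lambda^\top A_ix_i\big).$$

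Set $\lambda^1=\lambda^2=0$. For $s\ge3$, define $g^s:\mathbb R^m_+\to\mathbb R^m$ by

$$g_k^s(\lambda):=\max_{1\le s'\le s-2}\Big(p_k^{s'}-2^{-s'}-L\|\lambda-\lambda^{s'}\|\Big). \tag{11}$$

Let $\lambda^s$ be the lexicographically smallest solution of (7) with $g=g^s$, which exists by Lemma II.2. The set-points are $\xi_i^s=\phi_i(\lambda^s)$. By Proposition III.4, all honest actuators compute the same prices.

The function (11) is a Lipschitz minorant of the kind used in global optimization [17]. It records what the attack has been proved able to do at each price. A constraint receives a positive price only when this evidence justifies it.

*Gradient rule.* Let $\gamma=1/(2\|A\|^2)$ and $\alpha_s=2/(rs)$. From arbitrary $\xi_i^1,\xi_i^2\in\mathcal X_i$, set

$$\xi_i^{s+2}=\Pi_{\mathcal X_i}\Big(\xi_i^s-\alpha_s\nabla f_i(\xi_i^s)-\gamma A_i^\top p_+^s\Big). \tag{12}$$

This is a penalty iteration of a familiar type, and its analysis follows standard lines [18], [19].

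### C. Convergence analysis

**Theorem III.5. (Envelope rule).** *Let $2\tau<\kappa$ and let $\bar d$ be regular. Under the envelope rule, $f_{\mathcal H}(\xi^s)\le f^\star(\bar d)$ for every $s$. For $\delta\in(0,1)$, only $O(\delta^{-m})$ frames contain a constraint violation of size $2\delta$ or more. In particular, (4) holds.*

*Proof:* The map $\psi(\lambda):=\sum_{i\in\mathcal H}A_i\phi_i(\lambda)$ is $L$-Lipschitz, because $\|A_{\mathcal H}\|\le\|A\|$. By (10), for all $s'$, $k$ and $\lambda$,

$$p_k^{s'}-2^{-s'}\le\psi_k(\lambda^{s'})+\bar d_k\le\psi_k(\lambda)+\bar d_k+L\|\lambda-\lambda^{s'}\|.$$

Hence $g^s\le\psi+\bar d$. Together with (7), this gives $(\lambda^s)^\top(A_{\mathcal H}\xi^s+\bar d)\ge0$, which is also true for $s=1,2$. By the definition of $\phi_i$, every $c\in\mathcal X_{\mathcal H}$ therefore satisfies

$$f_{\mathcal H}(\xi^s)\le f_{\mathcal H}(\xi^s)+(\lambda^s)^\top(A_{\mathcal H}\xi^s+\bar d)\le f_{\mathcal H}(c)+(\lambda^s)^\top(A_{\mathcal H}c+\bar d). \tag{13}$$

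Taking $c=x^\star(\bar d)$ proves the cost bound.

Next take $c$ with $A_{\mathcal H}c+\bar d\le-\theta\mathbf 1$ for some $\theta>0$. Then (13) yields

$$\|\lambda^s\|\le\Lambda:=\theta^{-1}\Big(f_{\mathcal H}(c)-\min_{\mathcal X_{\mathcal H}}f_{\mathcal H}\Big).$$

Call frame $s$ *bad* if $2^{-s}\le\delta$ and $p_k^s\ge2\delta$ for some $k$. For a bad frame $s$ and any $s'\ge s+2$,

$$0\ge g_k^{s'}(\lambda^{s'})\ge\delta-L\|\lambda^{s'}-\lambda^s\|.$$

So the prices of bad frames of equal parity are at least $\delta/L$ apart. They lie in a ball of radius $\Lambda$, and comparing volumes shows that there are at most $2(1+2L\Lambda/\delta)^m$ bad frames. At most $\log_2(1/\delta)$ frames have $2^{-s}>\delta$. This proves the count, and hence the first part of (4). The second part follows from the cost bound, since $\epsilon_s\to0$. ∎

The envelope rule solves a fixed-point problem in each frame, and its violation bound is exponential in $m$. The gradient rule is much cheaper. It allows rare violations to recur, and in exchange it forgets old attacks.

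**Theorem III.6. (Gradient rule).** *Let $2\tau<\kappa$ and use (12).*

*(a) If (3) is feasible at $\bar d$, then as $\bar t\to\infty$,*

$$\sum_{t\le\bar t}\|(y(t)-b)_+\|^2=O(\log\bar t),\qquad\sum_{t\le\bar t}\big(f_{\mathcal H}(x_{\mathcal H}(t))-f^\star(\bar d)\big)\le O(\log\bar t).$$

*(b) If $d(t)$ converges to a regular vector $d^\infty$, then $x_{\mathcal H}(t)\to x^\star(d^\infty)$.*

*Proof:* Write $f=f_{\mathcal H}$ and $G=\max_{\mathcal X_{\mathcal H}}\|\nabla f\|$. Fix $c\in\mathcal X_{\mathcal H}$, and set $V_s=\|\xi^s-c\|^2$ and $q^s=A_{\mathcal H}c+d^s+e^s$. By (10), $A_{\mathcal H}(\xi^s-c)=p^s-q^s$. Projections are nonexpansive and $2\gamma^2\|A\|^2=\gamma$, so

$$V_{s+2}\le V_s-2\alpha_s\nabla f(\xi^s)^\top(\xi^s-c)-2\gamma(p_+^s)^\top(p^s-q^s)+2\alpha_s^2G^2+\gamma\|p_+^s\|^2.$$

Strong convexity and the bound $2(p_+^s)^\top q^s\le\frac12\|p_+^s\|^2+2\|q_+^s\|^2$ give

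$$V_{s+2}\le(1-r\alpha_s)V_s-2\alpha_s\big(f(\xi^s)-f(c)\big)-\tfrac\gamma2\|p_+^s\|^2+2\alpha_s^2G^2+2\gamma\|q_+^s\|^2. \tag{14}$$

(a) Take $c=x^\star(\bar d)$, so that $\|q_+^s\|^2\le m4^{-s}$. Since $f$ is bounded on $\mathcal X_{\mathcal H}$, (14) implies

$$\tfrac\gamma2\|p_+^s\|^2\le V_s-V_{s+2}+O(1/s).$$

Multiplying (14) by $s$ gives

$$\tfrac4r\big(f(\xi^s)-f(c)\big)\le(s-2)V_s-sV_{s+2}+O(1/s).$$

Both right-hand sides telescope, and their sums over $s\le\bar s$ are at most $O(\log\bar s)$. In each of the $T$ slots of frame $s$, the violation is at most $p_+^s$ and the cost is within $O(2^{-s})$ of $f(\xi^s)$. An incomplete last frame contributes $O(1)$. This proves (a).

(b) Let $\lambda^\star\ge0$ be a Lagrange multiplier of (3) at $d^\infty$, and let $\beta_s=\|d^s+e^s-d^\infty\|\to0$. Then

$$f(\xi^s)\ge f^\star(d^\infty)-(\lambda^\star)^\top(A_{\mathcal H}\xi^s+d^\infty)\ge f^\star(d^\infty)-\|\lambda^\star\|\big(\|p_+^s\|+\beta_s\big).$$

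Insert this in (14) and use $2\alpha_s\|\lambda^\star\|u-\frac\gamma2u^2\le2\alpha_s^2\|\lambda^\star\|^2/\gamma$ to obtain

$$V_{s+2}\le(1-r\alpha_s)V_s+2\alpha_s\big(f(c)-f^\star(d^\infty)+\|\lambda^\star\|\beta_s\big)+O(\alpha_s^2)+2\gamma\|q_+^s\|^2. \tag{15}$$

If $c$ is strictly feasible at $d^\infty$, then $q_+^s=0$ for large $s$. The recursion bound of Section II, applied to each parity, gives

$$\limsup_{s\to\infty}\|\xi^s-c\|^2\le\tfrac2r\big(f(c)-f^\star(d^\infty)\big).$$

By convexity, strictly feasible points $c$ come arbitrarily close to $x^\star(d^\infty)$. Hence $\xi^s\to x^\star(d^\infty)$, and the inputs have the same limit. ∎

Exact convergence uses signals of vanishing amplitude. With a fixed amplitude, the gradient rule also withstands small measurement noise.

**Proposition III.7. (Noisy readings).** *In the setting of Theorem III.6(b), let each reading have an error of at most $\nu$, possibly different for different readers. Use the constant parameters $\alpha_s=\epsilon_s=\nu^{1/3}$. Then, as $\nu\to0$,*

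$$\limsup_{t\to\infty}\|x_{\mathcal H}(t)-x^\star(d^\infty)\|^2=O(\nu^{1/3}).$$

*Proof:* Consider a relay with $F\supseteq\mathcal B$. The initial register has error at most $\nu$. Each step through the plant adds, modulo one, an error of at most $2\|\eta_l\|_1\nu/\sigma=O(\nu^{2/3})$. The true value lies in $(-\frac14,\frac14)$, so for small $\nu$ the final value does not wrap around. By Lemma II.1, the output of (6) has error $O(\nu^{2/3})$. An output outside $(-\frac14,\frac14)$ is decoded as zero.

For large $s$, the true peaks lie in a compact set independent of $\nu\le1$. Each actuator therefore decodes them with error $O(\nu^{2/3})$. Since $\mathcal X_{\mathcal H}$ is bounded, this adds $O(\nu^{2/3})$ to (15), whose derivation holds for any step size. Take $c=x^\star(d^\infty)$. For large $s$ we have $\|q_+^s\|\le\beta_s=O(\nu^{1/3})$, so

$$V_{s+2}\le(1-r\nu^{1/3})V_s+O(\nu^{2/3}).$$

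Thus $\limsup V_s=O(\nu^{1/3})$, and each input is within $\nu^{1/3}$ of its set-point. ∎

**Remark III.8.** If $\tau\ge1$ and $n\ge2$, no single algorithm has both property (4) and property (b) of Theorem III.6. Take costs $\frac r2\|x_i\|^2$ on large balls, $w<b$, and very loose limits on all outputs but the first. One attacker either idles at zero or strikes so that $d_1=1$. If it idles forever after any finite history, (b) gives $x_{\mathcal H}(t)\to0$. It can thus wait for a slot with $\|A_{\mathcal H}x_{\mathcal H}\|\le\frac12$, strike in that slot, and repeat. The envelope is regular, yet (4) fails.

### D. Necessity of the cut condition

Beyond the threshold, even approximate and time-averaged versions of (4) are unattainable.

**Theorem III.9. (Converse).** *Let $2\tau\ge\kappa$. For every algorithm and every $\Gamma>0$, there are two executions, each with at most $\tau$ faults and a regular envelope, with the following properties. In the first, the costs are nonnegative and $f^\star(\bar d)=0$. In every slot, either the honest cost in the first is at least $\Gamma$, or a constraint in the second is violated by at least $\Gamma$.*

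*Proof:* Let $F$ isolate $R$, where $|F|\le2\tau$ and some sensor $k$ lies outside $S:=S(R)$. Partition $F$ into $F_1$ and $F_2$, each of size at most $\tau$. Let $U=\mathcal V\setminus(R\cup F)$ and fix $i\in R$. By (8), there is a matrix $Q$ with $A_{S,U}=A_{S,F}Q$.

Let $M$ be large. All honest costs are $\frac r2\|x_j\|^2$. The honest sets are unit balls about the origin, except that $\mathcal X_i$ has radius $M/\|A_{k,i}\|$. In execution 1, the faulty set is $F_1$ and $w=0$. In execution 2, the faulty set is $F_2$, $w_k=M$, and the other entries of $w$ vanish. Both use $b_k=M/2$ and the same random bits. The other entries of $b$ are fixed below.

We build the inputs $x^1(t)$ and $x^2(t)$ of the two executions together, slot by slot. The past determines all honest inputs and messages in the current slot. Each member of $F$ is honest in exactly one execution. In the other, it sends the same messages as its honest counterpart, and its input is given by

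$$\mu:=Q(x_U^2-x_U^1),\qquad x_{F_1}^1:=x_{F_1}^2+\mu_{F_1},\qquad x_{F_2}^2:=x_{F_2}^1-\mu_{F_2}. \tag{16}$$

Suppose that the members of $R$ have had the same observations in both executions so far. Then they choose the same inputs and messages. Every link into $R$ starts in $R\cup F$, so they receive the same messages. Since $x_F^1-x_F^2=\mu$ and $k\notin S$,

$$y_S^1-y_S^2=A_{S,U}(x_U^1-x_U^2)+A_{S,F}\mu=0.$$

By induction, $x_i^1(t)=x_i^2(t)$ for all $t$.

By (16), every input other than $x_i$ has norm at most $1+2\sqrt n\|Q\|$. Hence $\sum_{j\ne i}|A_{k,j}x_j|\le K$, with $K$ independent of $M$, of $b$ and of the algorithm. Take $M>\max\{4K,\|A_{k,i}\|\}$. Choose the other entries of $b$ so large that their constraints hold with margin one for all inputs within these bounds.

In execution 1, the origin is strictly feasible at the envelope, so $f^\star(\bar d)=0$. In execution 2, a strictly feasible point is obtained by choosing $A_{k,i}x_i=-M$ and setting the other honest inputs to zero.

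Finally, fix a slot. If $A_{k,i}x_i(t)\le-M/4$, the honest cost in execution 1 is at least $rM^2/(32\|A_{k,i}\|^2)$. Otherwise $y_k^2(t)-b_k\ge M/4-K$. Both quantities exceed $\Gamma$ for large $M$. ∎

This completes the proof of Theorem III.2. The next result describes what each layer can do alone.

**Corollary III.10.** *(a) Suppose that, for every $k$ and every $i\notin\mathcal A^{(k)}$, the graph has $2\tau+1$ paths from $\mathcal A^{(k)}$ to $i$ that share only $i$. Then the conclusions of Theorems III.5 and III.6 can be achieved with $T=n$ and no signaling through the plant, even if $w$ is an arbitrary bounded signal. Of the map, actuator $i$ needs only $A_i$ and a common upper bound on $\|A\|$. When $w$ may vary in this way, the path condition is also necessary for tolerating $\tau$ faults.*

*(b) Let $w$ be constant, the inputs scalar, and all minors of $A$ nonzero. Suppose that each actuator reads at least $2\tau+1$ sensors and each sensor has at least $2\tau+1$ readers. Then $\tau$ faults can be tolerated with no communication links.*

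*Proof:* (a) Apply the set-points directly, forward each peak along the paths, and take the median. At most $\tau$ copies are wrong, so the peaks arrive exactly and (10) holds with $e^s=0$. The two convergence proofs use nothing else about the delivery or about $w$. They remain valid if $\|A\|$ is replaced by an upper bound.

If the paths do not exist for some $k$ and $i$, Menger's theorem gives a set $F\not\ni i$ of size at most $2\tau$ that meets every path from $\mathcal A^{(k)}$ to $i$. Let $R$ consist of the actuators that reach $i$ while avoiding $F$. Then $\partial R\subseteq F$ and $k\notin S(R)$. Repeat the proof of Theorem III.9 with $Q=0$, adding the bounded signal $A_{S,U}(x_U^1-x_U^2)$ to $w_S$ in execution 2.

(b) If $R$ misses a sensor, then $S(R)$ and $\mathcal V\setminus R$ each have at least $2\tau+1$ elements. So $\operatorname{rank}A_{S(R),\mathcal V\setminus R}\ge2\tau+1$. Since $|\partial R|\ge\operatorname{rank}A_{S(R),\partial R}$, (5) gives $\kappa\ge2\tau+1$. ∎

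### E. General case: faulty sensors, indirect measurements and sparse maps

We now drop Assumption 3 and separate the measurements from the constraints:

$$y=Ax+Bz,\qquad Cx+Dz\le b. \tag{17}$$

The four matrices are public, $C\ne0$, and $z$ is constant and unknown. In (2)–(4), in the peaks and in the performance statements, the constrained quantity is now $Cx+Dz$, with $C$ and $Dz$ in place of $A$ and $w$. The two rules and $\epsilon_s$ also use $C$ in place of $A$.

The set of faulty components belongs to a public family $\mathfrak F$ of sets of actuators and sensors, closed under taking subsets. A faulty sensor may give each reader a different arbitrary value. In Definition III.1, replace $S(R)$ by $S(R)\setminus F$, and let the columns indexed by $F$ be those of its actuators.

The cut condition becomes the following. Whenever a union $F$ of two members of $\mathfrak F$ isolates $R$, and $C_{k,R}\ne0$, we require for all $\Delta x$ and $\Delta z$ that

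$$\Delta x_R=0,\quad(A\Delta x+B\Delta z)_{S(R)\setminus F}=0\quad\Longrightarrow\quad(C\Delta x+D\Delta z)_k=0. \tag{18}$$

In words, an isolated group must be able to compute every constrained quantity that it influences.

**Theorem III.11. (General characterization).** *If condition (18) holds, the gradient rule can be implemented and the conclusions of Theorem III.6 hold. If in addition no block $C_{k,i}$ vanishes, the envelope rule can be implemented and the conclusions of Theorem III.5 hold. If condition (18) fails, the conclusion of Theorem III.9 holds with fault sets in $\mathfrak F$.*

*In particular, condition (18) is necessary and sufficient for an algorithm to guarantee, for every regular envelope, vanishing average violation and asymptotic average cost at most $f^\star(\bar d)$.*

*Proof:* Lemma III.3 holds with the same proof when each $\eta_l$ is supported on $S(R_l)\setminus F$, because these sensors are truthful if $F$ contains all faults.

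Assume (18). Let $F$ be a union of two members of $\mathfrak F$, let $i\notin F$, and put $R=R(i,F)$. If $C_{k,i}\ne0$, then (18) makes $(Cx+Dz)_k$ a known linear function of $x_R$ and $y_{S(R)\setminus F}$.

In each frame, every member of $R$ relays to $i$ its inputs and readings from the previous frame. It encodes this finite list as one number in $[-\frac12,\frac12)$ by a fixed injection. The frame length is $2n$ times the number of these relays, which does not depend on the length of the lists. From the decoded lists, $i$ computes a candidate $v(F)$ for the peak of constraint $k$, using zero if decoding fails. The candidate is correct when $F$ contains all faults.

Applying (6) over the members of $\mathfrak F$ that omit $i$, each honest $i$ learns the peak of every constraint with $C_{k,i}\ne0$. These are the only peaks that enter $C_i^\top p_+^s$ in (12). If no block vanishes, all peaks are known and (11) can be formed as well. The two convergence proofs then apply unchanged.

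Conversely, let (18) fail for $F$, $R$, $k$ and $(\Delta x,\Delta z)$, scaled so that $(C\Delta x+D\Delta z)_k=1$. Choose $i\in R$ with $C_{k,i}\ne0$, partition $F$ into $F_1,F_2\in\mathfrak F$, and let $S=S(R)\setminus F$. Modify the proof of Theorem III.9 as follows.

- Take $z=0$ in execution 1 and $z=M\Delta z$ in execution 2.
- In execution 2, translate the set and cost of each honest $j$ by $M\Delta x_j$. Apply (16) with $\tilde x^2:=x^2-M\Delta x$ in place of $x^2$.
- Let each faulty sensor report the value that it truthfully reports in the other execution.

The data of $R$ agree in both executions, since $\Delta x_R=0$. The sensors in $S$ read $(Ax^1)_S$ and $(A\tilde x^2)_S$, so the same induction gives $x_i^1=x_i^2$. The $k$th constrained quantity equals $(Cx^1)_k$ in execution 1 and $(C\tilde x^2)_k+M$ in execution 2. The remaining estimates hold with $C$ in place of $A$, including in the radius of $\mathcal X_i$. ∎

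The encoding in this proof uses unlimited precision, so we do not claim an analogue of Proposition III.7 here.

For a complete graph with only sensor faults, (18) is a static form of the condition for secure estimation in [12]. Model-based distributed optimization corresponds to $A=0$, where the sensors measure only the disturbance. If an actuator $j$ that may be faulty shares a constraint with another actuator, then (18) fails for $F=\{j\}$ and $R=\mathcal V\setminus\{j\}$. Thus measuring the plant's response is necessary, even when the graph is complete and everyone knows $z$.

## IV. Example in Power Systems

Consider a radial feeder with $n$ buses, attached to its substation by a single line. Each bus has a voltage sensor and an inverter that controls its reactive power. In the linearized DistFlow model [20], $A_{k,j}$ is proportional to the total reactance shared by the paths from the substation to buses $k$ and $j$. All entries are positive. The matrix is positive definite, because $x^\top Ax$ is a positively weighted sum of the squared line flows caused by $x$. Lower voltage limits can be added as rows of $-A$ with the same readers, which does not change $\kappa$.

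**Proposition IV.1.** *Suppose that each inverter reads exactly the voltages within $h\ge1$ hops of its bus. Then $\kappa\ge h$ for every communication graph, including the empty one. If the feeder is a line fed at one end, $n\ge h+2$, and links join only adjacent buses, then $\kappa=h$.*

*Proof:* Let $k\notin S(R)$, and let $i$ be a member of $R$ closest to $k$. Their distance exceeds $h$. The first $h$ buses after $i$ on the path to $k$ are read by $i$ and lie outside $R$. Their principal submatrix is nonsingular, so $\operatorname{rank}A_{S(R),\mathcal V\setminus R}\ge h$. By (5), $\kappa\ge h$.

On the line, number the buses from the substation and take $R=\{1\}$. Then $S(R)=\{1,\dots,h+1\}$ misses a sensor. Rows 1 and 2 of $A_{S(R),\mathcal V\setminus R}$ are both constant, so this matrix has rank at most $h$. Also $\partial R\subseteq\{2\}$, so the other two terms in (5) cancel. ∎

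In this model, reading the voltages within $2\tau+1$ hops is therefore enough to withstand $\tau$ compromised inverters on a feeder of any size. On the line, a smaller radius $h\ge1$ is not enough for any algorithm. The links along that line fail the path condition of Corollary III.10(a) already for $\tau=1$.

If some actuator does not read sensor $k$, then $\mathcal A^{(k)}$ isolates its complement, and so $\kappa\le|\mathcal A^{(k)}|$. The three-area design in [1] gives each sensor one reader. It would need additional sensor access to tolerate a fault, however many links were added.

## V. Conclusions and Outlook

For known static linear networks with a full map and exact, trustworthy sensors, we have shown that feedback-based optimization tolerates $\tau$ Byzantine actuators exactly when $2\tau<\kappa$. Below the threshold, and whenever the attack leaves a feasibility margin, violations die out and the honest actuators asymptotically pay no more than the best safe constant input in hindsight. At or above it, no algorithm has a uniformly bounded error. A companion condition settles the time-averaged problem with faulty sensors and indirect measurements.

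Our general relay has a frame length exponential in $\tau$, and the violation bound of the envelope rule is exponential in $m$. We do not know whether either dependence is necessary. The threshold also remains open for dynamic or uncertain plants, for publicly known actuation limits, and for adversaries that cannot observe the random bits of honest actuators.
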